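\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Step in Compressive Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each step of a compressive binary search uses noisy linear measurements to select a half of a vector that contains a nonzero entry. The usual step repeats one Haar measurement. We ask what the best step is, and find that the answer depends sharply on the number $k$ of nonzero entries. For equal entries we determine the minimax probability of error up to a factor $1+o(1)$, by means of an explicit test and a non-asymptotic lower bound. For $k=1$, adaptivity doubles the error exponent. For $k=2$, it gains a stretched exponential factor. For $k\ge3$, no method improves on the Haar step by more than a factor of $32$. We also find all error exponents that can be achieved simultaneously over nonnegative vectors of unknown shape.
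\end{abstract}

\section{Introduction}

A haystack hides a few needles, and half of it must be thrown away. How should we choose the half to keep? To be precise, let $\bx\in\R^n$ be nonnegative and nonzero, and let $J_1$ and $J_2$ be the left and right halves of $\{1,\dots,n\}$. We observe
\begin{equation}\label{measure}
y_i=\langle\ba_i,\bx\rangle+z_i,\qquad i=1,\dots,m,
\end{equation}
where the $z_i$ are i.i.d.\ $\cN(0,1)$, $\|\ba_i\|_2\le1$, and $\ba_i$ may depend on earlier observations. A \emph{test} chooses the $\ba_i$ and then returns one of the halves. It \emph{fails} if $\bx$ vanishes on that half. Throughout, $n\ge2$ is a power of two and $m\ge4$. The relevant parameters are
\[
t:=\frac{m\|\bx\|_1^2}{n},\qquad \kappa:=\frac{\|\bx\|_1^2}{\|\bx\|_2^2}\ge1 .
\]
The first is a signal-to-noise ratio, and the second is known as the numerical sparsity \cite{lopes}. If $\bx$ has $k$ nonzero entries, all equal to $\mu$, then $t=k^2\mu^2m/n$ and $\kappa=k$.

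This problem arises at every stage of the compressive binary search of Davenport and Arias-Castro \cite{cbs}. Their solution is to measure repeatedly with the Haar vector $\bh=(\mathbf 1_{J_1}-\mathbf 1_{J_2})/\sqrt n$ and follow the sign of the sum. When $\bx$ lies in one half, this \emph{Haar test} fails with probability
\begin{equation}\label{haar}
\bar\Phi(\sqrt t):=\P\big(\cN(0,1)>\sqrt t\big)=e^{-(1/2+o(1))t}\qquad(t\to\infty).
\end{equation}
Their lower bound comes from the same problem: for $k=1$, every test has worst-case error at least $\frac12(1-\sqrt t)$. Later work improved the division of measurements among the stages \cite{mn1,mn2}, but kept each stage nonadaptive. This is a natural choice. The mean of a Haar measurement depends on the side of the support and not on its position within that side, so the test appears to waste nothing.

We show that the Haar test can nevertheless be far from optimal. Let $B$ be a standard Brownian motion and define
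\begin{equation}\label{R}
R_\kappa(t):=\frac12\inf_{\tau\le t}\E\exp\Big(-|B_\tau|-\frac\tau2-\frac{t-\tau}{\kappa}\Big),
\end{equation}
where the infimum is over stopping times of $B$. The choice $\tau=t$ gives $\bar\Phi(\sqrt t)$. Our main result is that, for $k\le n/2$ nonzero entries equal to a given $\mu$, the minimax probability of failure is
\begin{equation}\label{main}
(1+o(1))\,R_k(t)\qquad\text{whenever}\quad \frac{\min(n,\sqrt m)}{1+t^2}\to\infty .
\end{equation}
For large $t$ there are three different behaviors:
\begin{equation}\label{three}
R_1(t)\sim\frac{e^{-\pi/4}}{\sqrt2}\,e^{-t},\qquad
R_2(t)\asymp t^{1/3}\,e^{-t/2-(3\pi^2t)^{1/3}/2},\qquad
R_k(t)\asymp\bar\Phi(\sqrt t)\quad(k\ge3).
\end{equation}
Here $\asymp$ denotes equality up to positive universal constants.

Section~\ref{sec:alg} presents a test attaining \eqref{main}, and a variant that needs no knowledge of the nonzero values. Section~\ref{sec:lower} gives matching lower bounds, valid for all $n$ and $m$. Section~\ref{sec:three} proves \eqref{three}. Related work is discussed in Section~\ref{sec:disc}.

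\section{Weighing and Sifting}\label{sec:alg}

\subsection{The algorithm}

The test first \emph{weighs} the halves against each other until one becomes the favorite. It then \emph{sifts} the other half, trying to certify block by block that it is empty. We use the notation
\[
\Delta:=t/m,\qquad N:=\min(n,\sqrt m),
\]
and let $K$ be the power of two with $N/4<K\le N/2$. Each half is cut into $K$ blocks of length $d=n/(2K)$. To measure a block $I$ means to take $\ba_i=\mathbf 1_I/\sqrt d$. Suppose for now that $\bx$ has $k$ nonzero entries equal to $\mu$, with $k$ and $\mu$ known, and fix a tolerance $\eps>0$.

\emph{Weighing.} Measure with $\bh$ and track $X_i=\sqrt\Delta\,(y_1+\dots+y_i)$. Let
\[
g_i(u):=\exp\Big(-|u|-\frac{i\Delta}2-\frac{t-i\Delta}k\Big),
\]
and define $V_m:=g_m$ and $V_i(u):=\min\{g_i(u),\E V_{i+1}(u+\sqrt\Delta z)\}$, where $z\sim\cN(0,1)$. Stop at the first index $\nu\ge0$ with $V_\nu(X_\nu)=g_\nu(X_\nu)$. The favorite is $J_1$ if $X_\nu>0$ and $J_2$ if $X_\nu<0$. A fair coin breaks ties.

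\emph{Sifting.} Set
\[
\eta:=\frac\mu{\sqrt d},\qquad \ell:=\frac{t-\nu\Delta}{k^2}-\frac{2\eps}k .
\]
If $\ell\le0$, return the favorite. Otherwise visit the blocks of the other half in order. Each block starts with score zero and is measured repeatedly, and each observation $y$ adds $\eta^2/2-\eta y$ to its score. When the score reaches $\ell$, the block is \emph{cleared} and we move to the next. If all $K$ blocks are cleared within the remaining $m-\nu$ measurements, return the favorite. If not, return the sifted half.

\subsection{Performance analysis}

\begin{thm}\label{thm:upper}
Suppose that $\eps\ge t/\sqrt m$. For every $\bx$ with $k$ nonzero entries equal to $\mu$, the probability $\P_e$ that this test fails satisfies
\begin{equation}\label{upper}
\P_e\le e^{2\eps+t/m}R_k(t)+\exp\Big(-\frac{\eps^2N}{16t}\Big)+m\exp\Big(-\frac{\eps^2\sqrt m}{8t}\Big).
\end{equation}
\end{thm}

\begin{proof}
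Failure is impossible if the support meets both halves, so by symmetry we assume that it lies in $J_1$. There are two ways to fail.

\emph{The favorite is $J_2$ and it is returned.} Condition on the weighing phase. A block with $j\ge1$ nonzero entries produces observations $y\sim\cN(j\eta,1)$, for which
\[
\E\exp\big(j(\eta^2/2-\eta y)\big)=\exp\big(-j(j-1)\eta^2/2\big)\le1 .
\]
By the maximal inequality for nonnegative supermartingales, the block is ever cleared with probability at most $e^{-j\ell}$. Each block uses fresh noise, so the favorite is returned with probability at most
\[
e^{-k\ell}=e^{2\eps}e^{-(t-\nu\Delta)/k}.
\]
This bound is trivially true when $\ell\le0$.

The weighing observations are $\cN(\sqrt\Delta,1)$. Their likelihood ratio against pure noise at time $\nu$ is $e^{X_\nu-\nu\Delta/2}$, and $X_\nu=-|X_\nu|$ when the favorite is $J_2$. The $V_i$ are even, so under pure noise the favorite is uniform and independent of $(\nu,|X_\nu|)$. This kind of failure therefore has probability at most
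\[
\tfrac12e^{2\eps}\,\E_{\rm noise}\,g_\nu(X_\nu)=\tfrac12e^{2\eps}V_0(0).
\]
To compare $V_0(0)$ with \eqref{R}, let $\tau\le t$ be a stopping time of $B$ and put $\iota=\lceil\tau/\Delta\rceil$. The sequence $V_i(B_{i\Delta})$ is a submartingale for the Brownian filtration at the times $i\Delta$. The process $Z_s=e^{-|B_s|-s/2}$ is a supermartingale, being the minimum of two martingales. By optional stopping,
\[
V_0(0)\le\E g_\iota(B_{\iota\Delta})\le e^\Delta\,\E\big[Z_{\iota\Delta}e^{-(t-\tau)/k}\big]\le e^\Delta\,\E\big[Z_\tau e^{-(t-\tau)/k}\big].
\]
Taking the infimum over $\tau$ gives the first term of \eqref{upper}.

\emph{The favorite is $J_1$, but the empty half $J_2$ is not cleared in time.} Condition again on the weighing phase, and note that
\[
\eta^2=\frac{2Kt}{k^2m}\le\frac t{k^2\sqrt m}\le\frac\eps k .
\]
The increments $\eta^2/2-\eta z_i$, $\nu<i\le m$, are i.i.d.\ $\cN(\eta^2/2,\eta^2)$. The probability that one of them exceeds $\eps/k$ is at most $m\exp(-\eps^2/(8k^2\eta^2))$, which is bounded by the last term of \eqref{upper}.

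If none exceeds $\eps/k$, every score stays below $\ell+\eps/k$. Running out of measurements then forces the sum of all $m-\nu$ increments to be at most $K(\ell+\eps/k)$. This sum is normal with mean $K(\ell+2\eps/k)$ and variance at most $2Kt/k^2$. The event thus has probability at most $\exp(-K\eps^2/(4t))$, which is bounded by the middle term of \eqref{upper}.
\end{proof}

To obtain the upper bound in \eqref{main}, take $\eps=((1+t^2)/N)^{1/4}\to0$. Then eventually $t/m\le t/\sqrt m\le\eps^4\le\eps$. Moreover,
\[
\frac{\eps^2\sqrt m}t\ge\frac{\eps^2N}t=\frac{t+1/t}{\eps^2},\qquad \frac{\eps^2\sqrt m}t\ge m^{1/4},
\]
so the last two terms of \eqref{upper} are $o(e^{-t})$. They are negligible, because $R_k(t)\ge R_1(t)\ge0.32\,e^{-t}$ by Theorem~\ref{thm:three} below.

\subsection{Unknown magnitudes}

The Haar test does not need to know the nonzero values, and neither does the following variant. Fix $\lambda\in[0,1]$ and $\eps\in(0,1]$. Weigh exactly $\nu=\lceil\lambda m\rceil$ times and choose the favorite by the sign of the sum, again using a coin for ties. Set
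\[
q:=\Big\lfloor\frac{m-\nu}{(1+\eps)K}\Big\rfloor,\qquad c:=\sqrt{2\log(4/\eps)} .
\]
If $q=0$, return the favorite. Otherwise sift the other half in batches of $q$ measurements. The output of a batch is its sum divided by $\sqrt q$, and a block is cleared as soon as the average of its outputs is at most $c$. The final decision is made as before. The error exponent of this test is governed by
\[
E_\lambda(\kappa):=\frac\lambda2+\frac{1-\lambda}\kappa .
\]

\begin{thm}\label{thm:blind}
For every nonnegative $\bx\ne0$, this test satisfies
\[
\P_e\le\exp\Big(-\big(E_\lambda(\kappa)-\eps-m^{-1/2}\big)t+c\sqrt{2t}\Big)+e^{-\eps N/24}.
\]
\end{thm}

In particular, $\P_e\le e^{-(E_\lambda(\kappa)-\eps-o(1))t}$ when $1\ll t\ll N$.

\begin{proof}
Assume again that the support lies in $J_1$. The favorite is $J_2$ with probability $\bar\Phi(\sqrt{\nu\Delta})\le e^{-\lambda t/2}$. In that case the outputs $Y_1,Y_2,\dots$ of a block $I\subset J_1$ are i.i.d.\ $\cN(s_I,1)$, where $s_I=\sqrt{q/d}\,\|\bx_I\|_1$. If $\theta:=s_I-c>0$, the martingale
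\[
\exp\Big(-\theta\sum_{i\le l}(Y_i-s_I)-l\theta^2/2\Big)
\]
is at least $e^{\theta^2/2}$ when the block is cleared. Hence any block is cleared with probability at most $e^{-(s_I-c)_+^2/2}\le e^{-s_I^2/2+cs_I}$. Since $q/d=2qK/n$, we have
\[
\sum_Is_I\le\sqrt{2t},\qquad \frac12\sum_Is_I^2\ge\frac{qK}m\cdot\frac t\kappa .
\]
Also $qK/m\ge1-\lambda-\eps-(K+1)/m$ and $(K+1)/m\le m^{-1/2}$. Multiplying over the blocks gives the first term of the bound. When $q=0$ the product equals one, and the estimate remains valid.

Suppose next that the empty half is sifted. Let $G_I$ be the number of batches after the first that are needed to clear $I$. Then $\P(G_I\ge l)\le e^{-lc^2/2}=(\eps/4)^l$, so
\[
\E2^{G_I}\le1+\sum_{l\ge1}2^{l-1}(\eps/4)^l\le1+\eps/2 .
\]
The budget suffices unless $\sum_IG_I>\eps K$. By independence and Markov's inequality, this has probability at most $e^{\eps K/2}2^{-\eps K}\le e^{-\eps K/6}\le e^{-\eps N/24}$.
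\end{proof}

\section{Lower Bound: Can Anything Else Help?}\label{sec:lower}

We now show that no sensing strategy does better than a combination of weighing and sifting. Fix a nonnegative $\bv\in\R^{n/2}\setminus\{0\}$, which the test is allowed to know. For $r=1,2$, let $\pi_r$ be the prior that places the entries of $\bv$ on $J_r$ in uniformly random order, with zeros on the other half. Let $\P_r$ be the resulting law of the data, in which we include any internal randomness of the test. All these vectors have the same $t$, $\kappa$ and $\Delta=\|\bv\|_1^2/n$.

As a reference we use the flat vector $\bx_0=(\|\bv\|_1/n)\mathbf 1$, and write $\P_0$ for the law of the data under it. Put
\[
\xi_i:=y_i-\langle\ba_i,\bx_0\rangle,\qquad \theta_i:=\sqrt\Delta\,\langle\ba_i,\bh\rangle,\qquad
X:=\sum_{i=1}^m\theta_i\xi_i,\qquad \sigma:=\sum_{i=1}^m\theta_i^2\le t .
\]
Under $\P_0$ the $\xi_i$ are i.i.d.\ standard normal. One may think of $\sigma/t$ as the fraction of the budget spent on weighing.

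\begin{lem}\label{lem:lr}
For every test and every realization of the data,
\[
\min_{r=1,2}\frac{d\P_r}{d\P_0}\ge\exp\Big(-|X|-\frac\sigma2-\frac{t-\sigma}\kappa\Big).
\]
\end{lem}

\begin{proof}
The mean of $\pi_r$ is $\bx_0\pm\sqrt\Delta\,\bh$, with the plus sign for $r=1$. By permutation invariance, its covariance is a multiple of the orthogonal projection onto the vectors that are supported on $J_r$ and sum to zero. The covariance vanishes if $n=2$. Otherwise, taking traces shows that the multiple is
\[
\frac{\|\bv\|_2^2-2\|\bv\|_1^2/n}{n/2-1}\le\frac{2\|\bv\|_2^2}n=\frac{2\Delta}\kappa,
\]
where we used $\|\bv\|_1\ge\|\bv\|_2$. The range of the projection is orthogonal to $\bh$, and $\|\ba_i\|_2\le1$. Thus, with $\ba_i$ held fixed and $\bx\sim\pi_r$,
\begin{equation}\label{moments}
\E_{\pi_r}\langle\ba_i,\bx-\bx_0\rangle=\pm\theta_i,\qquad
\operatorname{Var}_{\pi_r}\langle\ba_i,\bx-\bx_0\rangle\le\frac{2(\Delta-\theta_i^2)}\kappa .
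\end{equation}
Now fix the data, which also fixes the $\ba_i$. We have
\[
\frac{d\P_r}{d\P_0}=\E_{\pi_r}\exp\sum_{i=1}^m\Big(\xi_i\langle\ba_i,\bx-\bx_0\rangle-\frac12\langle\ba_i,\bx-\bx_0\rangle^2\Big).
\]
By Jensen's inequality and \eqref{moments}, this is at least $\exp(\pm X-\sigma/2-(t-\sigma)/\kappa)$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\P_e$ be the probability that a test fails under the prior $(\pi_1+\pi_2)/2$.
\begin{enumerate}
\item[(a)] Every test satisfies $\P_e\ge R_\kappa(t)$.
\item[(b)] For every test and every value of $\|\bv\|_1$, there is a single $\lambda\in[0,1]$ such that
\[
\P_e\ge\tfrac12\exp\big(-E_\lambda(\kappa)\,t-\sqrt t\big)
\]
for all $\bv$ with that value of $\|\bv\|_1$.
\item[(c)] Every nonadaptive test satisfies $\P_e\ge\bar\Phi(\sqrt t)$.
\end{enumerate}
\end{thm}

Part (a) completes the proof of \eqref{main}. Part (b) matches Theorem~\ref{thm:blind}. Part (c) says that the Haar test is exactly optimal among nonadaptive tests, so any improvement on it is due to feedback.

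\begin{proof}
Any test has $\P_e\ge\frac12\E_0\min_r(d\P_r/d\P_0)$. By Lemma~\ref{lem:lr},
\begin{equation}\label{risk}
\P_e\ge\frac12\E_0\exp\Big(-|X|-\frac\sigma2-\frac{t-\sigma}\kappa\Big).
\end{equation}

(a) By conditioning, we may assume that the test is deterministic. We construct its run under $\P_0$ from $B$ and from independent standard normals $\omega_1,\dots,\omega_m$. Start with $\tau_0=0$. The values $\xi_1,\dots,\xi_{i-1}$ determine $\theta_i$, and we set
\[
\tau_i=\tau_{i-1}+\theta_i^2,\qquad
\xi_i=\begin{cases}(B_{\tau_i}-B_{\tau_{i-1}})/\theta_i,&\theta_i\ne0,\\ \omega_i,&\theta_i=0.\end{cases}
\]
By the strong Markov property the $\xi_i$ are i.i.d.\ standard normal, and $(X,\sigma)=(B_{\tau_m},\tau_m)$. For each fixed value of $(\omega_i)$, the time $\tau_m\le t$ is a stopping time of $B$. Hence the right side of \eqref{risk} is at least $R_\kappa(t)$.

(b) Let $\lambda=\E_0\sigma/t$, which depends on $\bv$ only through $\|\bv\|_1$. Since $\E_0X^2=\E_0\sigma\le t$, the claim follows from \eqref{risk} and Jensen's inequality.

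(c) Condition on the matrix $\bA$ with rows $\ba_i$, and draw $\bx\sim\pi_1$ and $\bx'\sim\pi_2$ independently. On the pair $\{\bx,\bx'\}$, any test has average error at least $\bar\Phi(\|\bA(\bx-\bx')\|_2/2)$. By \eqref{moments},
\[
\E\|\bA(\bx-\bx')\|_2^2\le4\sigma+4(t-\sigma)/\kappa\le4t .
\]
The function $u\mapsto\bar\Phi(\sqrt u)$ is convex and decreasing, so Jensen's inequality gives the result.
\end{proof}

\section{One, Two, or Many Needles?}\label{sec:three}

It remains to evaluate \eqref{R}. With $\gamma:=1/2-1/\kappa$, it reads
\begin{equation}\label{stop}
2e^{t/2}R_\kappa(t)=\inf_{\tau\le t}\E\,e^{-|B_\tau|+\gamma(t-\tau)} .
\end{equation}
Unused time is rewarded when $\kappa<2$, has no effect when $\kappa=2$, and is penalized when $\kappa>2$. This is the source of the three behaviors.

\begin{thm}\label{thm:three}
The following hold for all $t>0$.
\begin{enumerate}
\item[(a)] $0\le R_1(t)-2^{-1/2}e^{-\pi/4}e^{-t}\le e^{-5t/2}$.
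\item[(b)] $R_2(t)\asymp(1+t^{1/3})\exp\big(-t/2-(3\pi^2t)^{1/3}/2\big)$.
\item[(c)] If $\kappa>2$, then $c_\kappa\bar\Phi(\sqrt t)\le R_\kappa(t)\le\bar\Phi(\sqrt t)$, where
\[
c_\kappa:=\max\Big\{2^{-\kappa/(\kappa-2)}\frac{\kappa-2}{2\kappa-2},\ 1-\frac{12}\kappa\Big\}.
\]
In particular, $c_\kappa\ge1/32$ for $\kappa\ge3$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Here $2e^tR_1(t)=\inf_\tau\E e^{\tau/2-|B_\tau|}$. Let $A=\sqrt2e^{-\pi/4}$. Maximizing $e^u\cos u$ shows that $e^{-|u|}\ge A\cos u$ for $|u|\le\pi/2$, with equality at $|u|=\pi/4$. Let $\zeta_b$ be the first time that $|B|=b$. The martingale $M_s=e^{s/2}\cos B_s$ vanishes at $\zeta_{\pi/2}$, so every $\tau\le t$ satisfies
\[
\E e^{\tau/2-|B_\tau|}\ge A\,\E M_{\tau\wedge\zeta_{\pi/2}}=A .
\]
For $\tau=\zeta_{\pi/4}\wedge t$ we have $M_\tau\ge0$, and $e^{\tau/2-|B_\tau|}=AM_\tau$ unless $\zeta_{\pi/4}>t$. The classical alternating series for the exit time \cite{handbook} gives $\P(\zeta_b>t)\le\frac4\pi e^{-\pi^2t/(8b^2)}$. Hence
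\[
\E e^{\tau/2-|B_\tau|}\le A+e^{t/2}\,\P(\zeta_{\pi/4}>t)\le A+\tfrac4\pi e^{-3t/2}.
\]

(b) We must estimate $\inf_\tau\E e^{-|B_\tau|}$. For $0\le s\le t$, let $L_s\ge9/4$ solve
\[
L_s^3-\frac94L_s^2=\frac{3\pi^2}8(t-s).
\]
Then $L$ is smooth and decreasing, $L_t=9/4$, and
\begin{equation}\label{ode}
L'=-\frac{\pi^2}{8L(L-3/2)} .
\end{equation}
By It\^o's formula, as in Harris and Roberts \cite[Lemma~5]{hr}, the process
\[
M_s=\cos\Big(\frac{\pi B_s}{2L_s}\Big)
\exp\Big(\int_0^s\Big(\frac{\pi^2}{8L_u^2}-\frac{L_u'}{2L_u}\Big)du\Big)
\exp\Big(\frac{L_s'}{2L_s}B_s^2-\int_0^s\frac{L_u''}{2L_u}B_u^2\,du\Big)
\]
is a local martingale with $M_0=1$. Put $D_s=L_s-|B_s|$ and let $\zeta$ be the first zero of $D$, or $t$ if there is none. We estimate the three factors for $s\le\zeta$.

The first equals $\sin(\pi D_s/(2L_s))\asymp D_s/L_s$. By \eqref{ode}, the integrand in the second is $-L'+L'/L$, so this factor equals $(L_s/L_0)e^{L_0-L_s}$. For the third, \eqref{ode} and $L\ge9/4$ give $|L'|\le C/L^2$ and $|L''|\le C|L'|/L^3$ with $C$ universal. Its exponent is therefore bounded in absolute value by
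\[
\frac12|L_s'|L_s+\frac12\int_0^t|L_u''|L_u\,du\le\frac{2C}9+\frac C2\int_{9/4}^\infty\frac{dw}{w^2}<\infty .
\]
Altogether,
\begin{equation}\label{M}
M_s\asymp\frac{e^{L_0}}{L_0}\,D_se^{-D_s}\,e^{-|B_s|},\qquad s\le\zeta .
\end{equation}
In particular, $M$ stopped at $\zeta$ is a bounded martingale.

For any $\tau\le t$, we have $M_{\tau\wedge\zeta}=0$ on $\{\zeta<\tau\}$. Since $De^{-D}\le1$, the identity $\E M_{\tau\wedge\zeta}=1$ and \eqref{M} show that $\E e^{-|B_\tau|}$ is at least a constant times $L_0e^{-L_0}$. Conversely, let $\tau$ be the first time that $D=1$, or $t$ if there is none. Then $\tau\le\zeta$ and $1\le D_\tau\le9/4$, so the same identity gives $\E e^{-|B_\tau|}\asymp L_0e^{-L_0}$. Finally, with $b=(3\pi^2t)^{1/3}/2$, the definition of $L_0$ gives $\max(b,9/4)\le L_0\le b+9/4$. Thus $L_0e^{-L_0}\asymp(1+b)e^{-b}$.

(c) The upper bound is the choice $\tau=t$, whose value in \eqref{stop} is $Q:=\E e^{-|B_t|}$. For the lower bounds, fix $\tau\le t$. The reversed path is a Brownian bridge from $B_t$ to $0$. It can be written as $B_{t-s}=(1-s/t)(B_t+W_u)$, where $u=st/(t-s)\ge s$ and $W$ is a standard Brownian motion independent of $B_t$. Since $s=(1-s/t)u$,
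\begin{equation}\label{bridge}
|B_{t-s}|-\gamma s=(1-s/t)\big(|B_t+W_u|-\gamma u\big),\qquad0\le s<t .
\end{equation}
It follows that $|B_\tau|-\gamma(t-\tau)\le|B_t|+S$, where $S=\sup_{u\ge0}(|W_u|-\gamma u)$. We have $\P(S>w)\le2e^{-2\gamma w}$, so $2\gamma S$ is stochastically dominated by $\log2$ plus a standard exponential variable. Therefore
\[
\E e^{-|B_\tau|+\gamma(t-\tau)}\ge Q\,\E e^{-S}\ge Q\,2^{-1/(2\gamma)}\frac{2\gamma}{1+2\gamma},
\]
which gives the first term in $c_\kappa$.

For the second term, let $U=t-\tau$ if $|B_\tau|>\gamma(t-\tau)$, and $U=0$ otherwise. The conditional expectation $H$ of $e^{-|B_t|}$ given the path up to $\tau$ satisfies $H\le\min\{1,e^{-|B_\tau|+(t-\tau)/2}\}$. In both cases, then, $e^{-|B_\tau|+\gamma(t-\tau)}\ge He^{-U/\kappa}$. As $U$ is determined by the path up to $\tau$,
\begin{equation}\label{U}
\E e^{-|B_\tau|+\gamma(t-\tau)}\ge\E\big[e^{-|B_t|}e^{-U/\kappa}\big].
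\end{equation}
By \eqref{bridge}, $U\le\max(\Lambda_+,\Lambda_-)$, where $\Lambda_\pm$ is the last zero of $u\mapsto|B_t|\pm W_u-\gamma u$. The last zero $\Lambda$ of a Brownian motion with drift $-\gamma$ started at $w\ge0$ satisfies $\E e^{-\rho\Lambda}=(\gamma/\beta)e^{-w(\beta-\gamma)}$, where $\beta=\sqrt{\gamma^2+2\rho}$ \cite{handbook}. For $\rho=1/\kappa$ we get $\beta=1/2+1/\kappa$, and so
\[
\E\big[e^{-\Lambda_\pm/\kappa}\mid B_t\big]=\frac{\kappa-2}{\kappa+2}\,e^{-2|B_t|/\kappa}\ge1-\frac{4+2|B_t|}\kappa .
\]
Since $e^{-U/\kappa}\ge e^{-\Lambda_+/\kappa}+e^{-\Lambda_-/\kappa}-1$, the right side of \eqref{U} is at least
\[
Q-\frac1\kappa\Big(8Q+4\,\E\big[|B_t|e^{-|B_t|}\big]\Big).
\]
If $\varphi_t$ is the density of $B_t$, integration by parts gives $\int_0^\infty(1-w)e^{-w}\varphi_t(w)\,dw=-\int_0^\infty we^{-w}\varphi_t'(w)\,dw\ge0$. Hence $\E[|B_t|e^{-|B_t|}]\le Q$, and the last display is at least $(1-12/\kappa)Q$.
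\end{proof}

\section{Discussion}\label{sec:disc}

In the regime \eqref{main}, feedback within one step of the search divides the probability of error by $\bar\Phi(\sqrt t)/R_k(t)$. For large $t$ this factor is of order $t^{-1/2}e^{t/2}$ for one needle and $t^{-5/6}e^{(3\pi^2t)^{1/3}/2}$ for two. For three or more it is at most $32$, whatever $n$, $m$ and $t$ may be, and it tends to one as $k$ grows. As an example, with one needle and $t=9$ the Haar test fails with probability about $1.3\times10^{-3}$, while $R_1(9)\approx4.0\times10^{-5}$. The proof of Theorem~\ref{thm:three}(a) also describes the best behavior in the Brownian limit for large $t$: weigh until the posterior odds $e^{2|X|}$ reach $e^{\pi/2}\approx4.8$, and then search only the \emph{less} likely half.

For general nonnegative vectors with $1\ll t\ll N$, Theorems~\ref{thm:blind} and \ref{thm:lower} show that the best error exponent is $\max(1/2,1/\kappa)$. The Haar test thus has the optimal exponent exactly when $\|\bx\|_1^2\ge2\|\bx\|_2^2$. They also show that no test is optimal on both sides of this threshold. The curves $\kappa\mapsto E_\lambda(\kappa)$ describe all the optimal trade-offs. In particular, a test that matches the Haar exponent for three needles cannot exceed it for one needle of the same total mass.

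The closest earlier bounds are those of \cite{cbs,acd} for locating a nonzero entry, and of Arias-Castro \cite{detect} for testing a nonnegative vector against zero. They identify the order of the signal strength that is required, but become void once $t$ exceeds a constant. The proof in \cite{detect} already applies Jensen's inequality to the mixture likelihood ratio and uses the second moments of the prior. It then takes expectations to bound a Kullback--Leibler divergence, as does \cite{cbs}. Lemma~\ref{lem:lr} keeps the inequality pathwise and treats the mean and covariance of the prior separately, which is what makes it sharp. Castro \cite{castro} proved exponential lower bounds for detection from adaptive measurements of single entries. In dimension $n/2$ his exponent is $t/k$, the rate of our sifting phase.

On the algorithmic side, bisection is also the basis of \cite{iwen,mn1,mn2}. Sifting applies a one-sided version of Wald's sequential test \cite{wald} to each block. The idea of discarding empty locations quickly underlies distilled sensing \cite{distilled} and sequential thresholding \cite{seq}, and the batch rule of Theorem~\ref{thm:blind} is close to the latter. Sifting resembles the search for conclusive evidence studied in economics \cite{che,zhong}. For two simple hypotheses, adaptivity cannot improve the error exponent \cite{hayashi}, so the gain here comes from the unknown position within each half. The exponent $t^{1/3}$ is familiar from critical branching Brownian motion with absorption \cite{kesten,bbs}, and the martingale used for two needles is taken from that literature \cite{hr}.

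Some questions remain. For unequal nonzero entries with $\kappa\le2$ we have determined the error exponent, but not the error up to a constant factor. We have also not tried to optimize the conditions $n\gg t^2$ and $m\gg t^4$ in \eqref{main}. It would be useful to know how much of the gain survives when a step may use only a handful of measurements.

\end{document}
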